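# Exact Conditions for the Generic Identification of "Causes of Effects" using a Small Proxy and a Rich Covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many categories a proxy covariate needs in order to identify "causes of effects." We consider finite causal models with any number of treatments, mediators and outcomes. The proxy is assumed independent of the other variables given a finite latent state that determines the response type, and a second covariate with sufficiently many categories is observed. For every counterfactual probability and every proxy size, we give a combinatorial condition that is necessary and sufficient for identification at almost all parameter values. We do so both when the assignment mechanism is known and when it is unrestricted.

Suppose that the latent state is the response type itself. With $K$ treatment levels and $m$ outcome levels, the least sufficient proxy size is $\lceil (m^K-1)/(K(m-1))\rceil$ under randomization and $\lceil (Km^{K-1}-1)/(K-1)\rceil$ under confounding. For binary mediator chains, it grows linearly with the length of the chain. For randomized trials with a binary outcome, we also determine the trade-off between the sizes of the two covariates, asymptotically in $K$.

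## 1 INTRODUCTION

Whether a treatment was responsible for the outcome of a particular subject is a question about "causes of effects" (CoE). In structural causal models, such questions are expressed by probabilities of causation (PCs), which involve several potential outcomes of the same subject (Pearl, 2009). A randomized experiment reveals only their marginal distributions.

Tian and Pearl (2000) derived sharp bounds on PCs. Covariates (Kuroki and Cai, 2011) and mediators (Dawid et al., 2022) narrow the bounds but seldom close them. Point identification therefore rests on further assumptions. Koch and Imai (2026) characterized the support restrictions, such as monotonicity, that identify the joint distribution of potential outcomes. Wu and Mao (2025) used an invariance across several experiments.

A different approach, which originates in effect restoration (Kuroki and Pearl, 2014), uses proxy covariates for the response type (Shingaki and Kuroki, 2021, 2023; Kawakami et al., 2023). Standard proxy arguments ask for as many categories as there are latent states (Miao et al., 2018), or for the corresponding completeness condition (Guo et al., 2026). Kruskal's condition (Kruskal, 1977; Allman et al., 2009), applied to a trial with two covariates, saves at most one category. This is a serious obstacle, because $K$ treatment levels and $m$ outcome levels give $m^K$ response types.

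Shingaki and Kuroki (2024) found that fewer categories can be enough. They recovered the four response types of a binary link from a ternary proxy and a binary second variable, and applied this argument twice along a mediator. They noted that several treatments would call for larger proxies, without determining how large.

In this paper, we answer this question for arbitrary finite experimental and observational designs, under a conditional independence of the kind they assumed. Identification is generic, that is, outside a null set of parameters. The results have the following properties:

(1) When the second covariate is rich enough, our conditions are necessary and sufficient for each query separately (Theorems 2 and 3). They allow several latent states per response type, so they cover queries that are identifiable although the latent structure is not.

(2) With such a covariate, they give exact proxy sizes for multiple treatments and for binary mediator chains (Corollaries 1 and 2). Below these sizes, the covariates identify nothing new.

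(3) For experiments with one latent state per type, we also treat two small covariates (Theorem 4). With $K$ arms and a binary outcome, the boundary for their sizes $q$ and $q'$ is asymptotically $1/q+1/q'=K/2^K$ (Corollary 3).

Several of our tools come from other fields. Recovering a tensor decomposition from the rank-one matrices in a subspace goes back to Jiang and Sidiropoulos (2004) and De Lathauwer (2006). Sørensen and De Lathauwer (2015) studied decompositions with one known factor, and Sitharam et al. (2014) studied related incidence problems in dictionary learning. These works concern the recovery of all parameters. We reduce the identification of a single query to an equality of two generic ranks. We then evaluate the ranks by a theorem of Rado (1942) and by a formula that Brakensiek et al. (2023) proved for list decoding. Proofs are given in Supplementary Material A, and an asymptotically normal estimator in Supplementary Material B.

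## 2 PRELIMINARIES

All variables take finitely many values. The *response type* $U\in\mathcal U$ lists the potential values of the variables of interest. The set $\mathcal U$ consists of the lists allowed by the exclusion restrictions of the causal diagram and by any monotonicity assumptions. No independence among the components of $U$ is assumed. The *record* $C\in\mathcal C$ consists of the observed treatments, mediators and outcomes, together with the assigned regime if there is one.

We distinguish two kinds of design.

- In an **experimental design**, regimes are assigned independently of the subject, with known positive probabilities. Thus $\lambda_u=(p(c\mid u))_{c\in\mathcal C}$ is known. One regime may be "no intervention," provided that the natural treatment is included in $U$.
- In an **observational design**, we know only which records each type can produce. Selection among those records may depend on the type in any way.

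To treat them together, we introduce a *profile* $T$. Each value $t$ has a type $u(t)$ and a known distribution $\lambda_t$ of the record, and each type has at least one profile. In an experimental design, $T=U$. In an observational design, $T=(U,C)$ and $\lambda_{(u,c)}$ is the point mass at $c$. Other choices of $T$ describe partly known assignment mechanisms.

We also fix a partition of $\mathcal C$ into *blocks* such that each $\lambda_t$ is supported in one block. An experimental design has a single block. In an observational design, each record is a block.

A *query* is a quantity $\psi=E[\phi(T)]$ for a known function $\phi$. The probability of any event determined by $(U,C)$ is a query. An example is the probability of necessity and sufficiency,
$$\mathrm{PNS}=p(Y_0=0,\,Y_1=1).$$
The probabilities of necessity and of sufficiency are queries divided by observed probabilities.

## 3 PROBLEM SETTING

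We observe the distribution of $(Z,C,W)$, where the proxy $Z$ takes $q$ values and $W$ is a second covariate. Let $H\in\mathcal H$ be a finite latent state that determines the type, $U=u(H)$. A *pair* $(h,t)$ always means a state and a profile with $u(h)=u(t)$.

**Condition 1.** *$Z$ is independent of $(T,C,W)$ given $H$, and $C$ has distribution $\lambda_T$ given $(H,T,W)$.*

Let $a_h=(p(z\mid h))_z\in\mathbb R^q$ and $b_{ht}(w)=p(h,t,w)$. Under Condition 1, the table $P_w=(p(z,c,w))_{z,c}$ satisfies
$$P_w=\sum_{(h,t)}b_{ht}(w)\,a_h\otimes\lambda_t. \tag{1}$$

Let $\mathcal L$ be the span of the restrictions of the tables $P_w$ to the blocks, with zeros elsewhere. This space is observable. By (1), it is contained in
$$\mathcal L(a)=\operatorname{span}\{a_h\otimes\lambda_t:\ (h,t)\text{ a pair}\}.$$

**Condition 2.** $\mathcal L=\mathcal L(a)$.

Condition 2 holds if the functions $b_{ht}(\cdot)$ belonging to each block are linearly independent. We call $W$ *rich* if it has at least as many values as there are pairs in any one block. In an experiment, this means at least $|\mathcal H|$ values. In an observational design, it means at least $\max_c|A_c|$ values, where $A_c$ is the set of states that can produce $c$. If $W$ is rich, Condition 2 holds for almost all $b$.

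Now fix $\mathcal H$, with at least one state of each type. The parameter $\theta=(a,b)$ ranges over a product of probability simplices, and "almost every" refers to Lebesgue measure.

- A query is *generically identifiable* if, for almost every $\theta$, all parameters with the same observed distribution give the same value of $\psi$.
- It is *generically unidentifiable* if, for almost every $\theta$, every neighborhood of $\theta$ contains a parameter with the same observed distribution and a different value of $\psi$.

Theorem 1 of Shingaki and Kuroki (2024) concerns the observational design with four types, $H=U$ and $q=3$. Their mediator is the exposure, and their binary treatment plays the role of a rich $W$.

## 4 IDENTIFICATION

For each type $u$, define the observable subspace
$$J_u=\{x\in\mathbb R^q:\ x\otimes\lambda_t\in\mathcal L\text{ for all }t\text{ with }u(t)=u\}. \tag{2}$$
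It generalizes the pairs of linear equations solved by Shingaki and Kuroki (2024). We call a table $f=(f(z,c))$ a *bridge* for $\phi$ if
$$\langle f,\,x\otimes\lambda_t\rangle=\phi(t)\,\mathbf 1^\top x\qquad\text{for all }t\text{ and all }x\in J_{u(t)}. \tag{3}$$
This is a linear system with observable coefficients.

For arbitrary vectors $a_h\in\mathbb R^q$, define $J_u(a)$ by (2) with $\mathcal L(a)$ in place of $\mathcal L$. Consider all relations
$$x\otimes\lambda_t=\sum_{(h,s)}\xi_{hs}\,a_h\otimes\lambda_s,\qquad x\in J_{u(t)}(a), \tag{4}$$
including those with $x=0$. Let $\mathcal N(a)\subseteq\mathbb R^q$ be the span of the corresponding vectors
$$\phi(t)\,x-\sum_{(h,s)}\xi_{hs}\,\phi(s)\,a_h .$$

**Theorem 1.** *For any finite set of profiles, the following hold.*

*(a) If a bridge $f$ exists, then $\psi=E[f(Z,C)]$ in every model that generates the observed distribution and satisfies Conditions 1 and 2, whatever its number of latent states.*

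*(b) Assume Condition 1 and let $W$ be rich. If $\mathcal N(a)=0$ for almost every $a$, then a bridge exists for almost every parameter and $\psi$ is generically identifiable. Otherwise, $\psi$ is generically unidentifiable.*

A proof is given in Supplementary Material A.1. We next decide which alternative occurs.

In an experimental design, write $\lambda_h=\lambda_{u(h)}$ and $\phi(h)=\phi(u(h))$. For $F\subseteq\mathcal H$, let $\dim F$ be the affine dimension of $\{\lambda_h:h\in F\}$, with $\dim\emptyset=-1$. The *$q$-core* of a state $h$ is the smallest set that maximizes
$$|F|-q\dim F\qquad\text{over all }F\ni h. \tag{5}$$
The proof shows that a smallest maximizer exists.

We say that $\phi$ is *linear on $F$* if there is a vector $\gamma$ with $\phi(g)=\gamma^\top\lambda_g$ for all $g\in F$. This means that the query would be identifiable without covariates if all subjects were known to lie in $F$.

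**Theorem 2.** *Consider an experimental design under Condition 1, with a rich $W$. A query is generically identifiable if and only if $\phi$ is linear on the $q$-core of every state.*

*In particular, when $H=U$, the distribution of $U$ is generically identifiable if and only if*
$$|F|\le q\dim F+1\qquad\text{for every nonempty }F\subseteq\mathcal U. \tag{6}$$

A proof is given in Supplementary Material A.2. For $q=1$ there is no proxy, and (6) says that the vectors $\lambda_u$ are linearly independent. This is the criterion of Koch and Imai (2026).

In an observational design, write $\phi(h,c)=\phi(u(h),c)$ and
$$\mathcal C_h=\{c:\ h\in A_c,\ |A_c|\le q\}.$$
For a partition $\mathcal P$ of $\mathcal C_h$ into nonempty parts, put
$$A_B=\bigcap_{c\in B}A_c,\qquad \operatorname{val}(\mathcal P)=\sum_{B\in\mathcal P}|A_B|-q\,(|\mathcal P|-1). \tag{7}$$

**Theorem 3.** *Consider an observational design under Condition 1, with a rich $W$. A query is generically identifiable if and only if the following conditions hold:*

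**Condition 3.** *If $|A_c|>q$, then $\phi(\cdot,c)$ is constant on $A_c$.*

**Condition 4.** *For each $h$ with $\mathcal C_h\ne\emptyset$, some partition $\mathcal P$ of $\mathcal C_h$ with maximal value satisfies $\phi(g,c)=\phi(h,c)$ for all $B\in\mathcal P$, $c\in B$ and $g\in A_B$.*

A proof is given in Supplementary Material A.3.

We now turn to multiple treatments. Let the treatment have $K\ge2$ levels and the outcome $m\ge2$ levels, and allow all $m^K$ types. Several treatments are combined into one, so $j$ binary treatments give $K=2^j$.

**Corollary 1.** *Assume Condition 1, a rich $W$, and $r$ latent states per type. Every query is generically identifiable if*
$$q\ge \frac{r(m^K-1)}{K(m-1)}\ \ \text{(randomized treatment)},\qquad q\ge\frac{r(Km^{K-1}-1)}{K-1}\ \ \text{(observational design)}.$$
*For smaller $q$, the only generically identifiable queries are those that are identifiable without covariates.*

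In the observational design, an average causal effect therefore needs exactly as large a proxy as the whole joint distribution of potential outcomes. The case $K=m=2$, $r=1$ shows that the ternary proxy of Shingaki and Kuroki (2024) cannot be made binary, however many values $W$ takes.

Next, consider a chain $X\to S_1\to\cdots\to S_L=Y$ of binary variables with arbitrary unmeasured confounding among the links. The record is $(X,S_1,\dots,S_L)$. Let $U$ be the pair of potential paths $(S_1,\dots,S_L)$ under $X=0$ and $X=1$. There are $(L+1)2^L$ such pairs.

**Corollary 2.** *Assume Condition 1 with $H=U$, and a rich $W$. If $X$ is randomized, PNS is generically identifiable if and only if $q\ge L/2+1$. In the observational design, it is generically identifiable if and only if $q\ge2L+1$. In both cases, the same inequality gives generic identification of the whole distribution of $U$.*

Here the proxy condition is imposed given the pair of paths, whereas Shingaki and Kuroki (2024) impose theirs given the type of a single link. Both corollaries are proved in Supplementary Material A.4.

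Finally, we drop the requirement that $W$ be rich.

**Theorem 4.** *Consider an experimental design under Condition 1 with $H=U$. Let $W$ take $q'\ge2$ values, and put $N=|\mathcal U|$ and $D=\dim\mathcal U+1$.*

*(a) If $N(q+q'-1)>qq'D$, then the distribution of $U$ is generically unidentifiable.*

*(b) The distribution of $U$ is generically identifiable if the following condition holds:*

**Condition 5.** *The set $\mathcal U$ can be split into $q$ classes, possibly empty, such that every class $I$ satisfies $\dim I=|I|-1$ and*
$$|F|-|I|\le(q'-1)(\dim F-\dim I)\qquad\text{for all }F\supseteq I .$$

For a binary outcome, covering codes make the two parts nearly meet.

**Corollary 3.** *In the setting of Theorem 4, consider a randomized trial with $K\ge2$ arms, a binary outcome and all $2^K$ types.*

*(a) Let $s\le K$ be a power of two and let $q=2^K/s$. The least $q'$ for which the distribution of $U$ is generically identifiable is $\lceil(2^K-s)/(K+1-s)\rceil$ or one more.*

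*(b) For each $\eta\in(0,1)$ and all sufficiently large $K$, that distribution is generically identifiable if $1/q+1/q'\le(1-\eta)K/2^K$. It is generically unidentifiable if $1/q+1/q'\ge(1+\eta)K/2^K$.*

Proofs are given in Supplementary Materials A.5 and A.6.

## 5 NUMERICAL EXAMPLES

Table 1 evaluates Corollaries 1 and 2. A proxy of full rank would need as many categories as there are types.

Table 1: Least number of proxy categories, with $H=U$ and a rich $W$.

| Design | Types | Randomized | Observational |
|---|---|---|---|
| Binary treatment, binary outcome | 4 | 2 | 3 |
| Binary treatment, five-level outcome | 25 | 3 | 9 |
| Three-level treatment and outcome | 27 | 5 | 13 |
| Two binary treatments, binary outcome | 16 | 4 | 11 |
| Three binary treatments, binary outcome | 256 | 32 | 147 |
| Chain with one mediator | 12 | 2 | 5 |
| Chain with eight mediators | 5120 | 6 | 19 |

The next example shows the use of a criterion for individual queries. Take a two-arm trial with a binary outcome and a binary proxy. Give the type $(Y_0,Y_1)=(0,0)$ any number $r$ of latent states, and give each other type one state. For large $r$, this allows arbitrary association between $Z$ and $W$ among subjects who never respond.

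A set containing all four types has value at most $r+3-4=r-1$ in (5). The set consisting of $h$ and the states of type $(0,0)$ has value at least $r-1$. Hence no core contains all four types. Every function is linear on three types, so PNS is generically identifiable for every $r$ when $W$ is rich.

The solution is explicit. Let $\alpha,\beta,\kappa$ be the values of $p(Z=1\mid u)$ for the types $(1,0),(0,1),(1,1)$, and suppose that they are distinct. Put
$$\mu_x(w)=p(Y=1\mid x,w),\qquad \nu_x(w)=p(Y=1,Z=1\mid x,w).$$
Then
$$\nu_0(w)-\alpha\mu_0(w)=\rho\,\{\nu_1(w)-\beta\mu_1(w)\},\qquad \rho=\frac{\kappa-\alpha}{\kappa-\beta}.$$
Suppose that the probabilities of these three types are linearly independent functions of $w$. This is then the only linear relation among the four observed functions, so it determines $\alpha$, $\beta$ and $\rho$. Writing $\mu_1,\nu_1$ for the averages over $W$, we obtain
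$$\mathrm{PNS}=\mu_1-\frac{(1-\rho)(\nu_1-\beta\mu_1)}{\alpha-\beta}.$$

## 6 DISCUSSION

With a rich second covariate, the proxy size needed for CoE is governed by how densely the latent states crowd the observable records. It can be far smaller than the number of states. When a query is not identifiable, (2) still gives bounds under Conditions 1 and 2. The vectors $x_{tw}=(p(z,t,w))_z$ are nonnegative, lie in $J_{u(t)}$, and satisfy $\sum_t x_{tw}\otimes\lambda_t=P_w$. These are the constraints of a linear program for $\psi$.

Our results have three limitations. First, Condition 1 concerns a state that determines all potential outcomes, and randomization does not guarantee it. Second, generic identification does not give stable estimation near the exceptional parameters, so the numerical difficulty reported by Shingaki and Kuroki (2024) remains. Third, for partly known assignment mechanisms we have only the linear-algebraic criterion of Theorem 1, and we have not determined the trade-off between two small covariates in observational designs.

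# Supplementary Material

## A PROOFS OF THEOREMS

We use three published results.

**Fact 1** (Rado, 1942; see also Lovász, 1977). *Let $E_1,\dots,E_k$ be subspaces of a finite-dimensional real vector space. For almost every choice of $y_i\in E_i$, the rank of $(y_1,\dots,y_k)$ is*
$$\min_{S\subseteq\{1,\dots,k\}}\Big\{\dim\sum_{i\in S}E_i+k-|S|\Big\}.$$

**Fact 2** (Brakensiek et al., 2023). *Let $A_1,\dots,A_k$ be index sets of size at most $q$. For almost every family of vectors $a_g\in\mathbb R^q$,*
$$\dim\bigcap_{i=1}^k\operatorname{span}\{a_g:g\in A_i\}=\max_{\mathcal P}\Big\{\sum_{B\in\mathcal P}\Big|\bigcap_{i\in B}A_i\Big|-q(|\mathcal P|-1)\Big\},$$
*where $\mathcal P$ ranges over the partitions of $\{1,\dots,k\}$ into nonempty parts.*

**Fact 3.** *Let $c_s$ be the least size of a subset of $\{0,1\}^{s-1}$ that is within Hamming distance one of every word. If $s$ is a power of two, the Hamming code gives $c_s=2^{s-1}/s$. In general, $c_s=(1+o(1))2^{s-1}/s$ as $s\to\infty$* (Kabatyanskii and Panchenko, 1988).

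The exceptional sets below are semialgebraic, so Fubini's theorem applies to them.

### A.1 Proof of Theorem 1

(a) Condition 2 gives $a_h\in J_{u(h)}$. Hence $\langle f,a_h\otimes\lambda_t\rangle=\phi(t)$ for every pair. Applying $f$ to (1) and summing over $w$ gives $E[f(Z,C)]=\psi$.

(b) The spaces $\mathcal L(a)$, $J_u(a)$ and $\mathcal N(a)$ are obtained by taking finitely many kernels, images and sums, starting from matrices polynomial in $a$. Gaussian elimination over the field of rational functions shows that their dimensions are constant outside a proper algebraic set. There, $\dim\mathcal L(a)$ takes its maximal value.

Rescaling the vectors $a_h$ by nonzero numbers changes none of these spaces. Statements about them that hold almost everywhere on $(\mathbb R^q)^{\mathcal H}$ therefore hold almost everywhere on the product of simplices. Since $W$ is rich, we may also assume that $\theta$ is an interior point with $\mathcal L=\mathcal L(a)$.

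*Step 1: a bridge exists if and only if $\mathbf 1\perp\mathcal N(a)$.* Applying a bridge to (4) gives
$$\phi(t)\,\mathbf 1^\top x=\sum_{(h,s)}\xi_{hs}\,\phi(s)\,\mathbf 1^\top a_h,$$
which is the required orthogonality. Conversely, suppose that $\mathbf 1\perp\mathcal N(a)$. The relations with $x=0$ show that $a_h\otimes\lambda_s\mapsto\phi(s)$ extends to a linear functional $f$. The remaining relations give (3).

*Step 2: the case where $\mathcal N(a)=0$ almost everywhere.* A bridge exists by Step 1. Let $(a',b')$ generate the same distribution. Then $\mathcal L(a')\supseteq\mathcal L=\mathcal L(a)$, and equality holds because $\dim\mathcal L(a)$ is maximal. Thus $(a',b')$ satisfies Condition 2, and part (a) shows that it gives the same $\psi$.

*Step 3: otherwise, bridges exist only on a null set.* We now have $\mathcal N(a)\neq0$ almost everywhere. Let $\mathcal B=\{a:\mathbf 1\perp\mathcal N(a)\}$. For an invertible $q\times q$ matrix $G$, we have $\mathcal N(Ga)=G\mathcal N(a)$. If $\mathcal N(a)\ne0$, then
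$$\{G:Ga\in\mathcal B\}=\{G:G^\top\mathbf 1\perp\mathcal N(a)\}$$
is a null set. By Fubini's theorem, $\{a:Ga\in\mathcal B\}$ is null for some invertible $G$. Hence $\mathcal B$ is null.

*Step 4: if $a\notin\mathcal B$, the query can be changed for almost every $b$.* Suppose first that some $\xi$ satisfies
$$\sum\xi_{hs}\,a_h\otimes\lambda_s=0,\qquad\sum\xi_{hs}\,\phi(s)\ne0.$$
Summing the entries of the first equation gives $\sum\xi_{hs}=0$. Adding a small multiple of $\xi$ to $b(w)$ for one $w$ preserves the observed distribution and changes $\psi$.

If there is no such $\xi$, there is a table $f$ with $\langle f,a_h\otimes\lambda_t\rangle=\phi(t)$ for all pairs. In particular, $\psi=E[f(Z,C)]$. Since $f$ is not a bridge, (3) fails for some $t_0$ and $x\in J_{u(t_0)}$. Choose a state $h_0$ of type $u(t_0)$. After subtracting a multiple of $a_{h_0}$ from $x$, we have
$$\mathbf 1^\top x=0,\qquad\langle f,x\otimes\lambda_{t_0}\rangle\ne0.$$

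Let $a'$ be obtained by replacing $a_{h_0}$ with $a_{h_0}+\epsilon x$. All vectors $a'_h\otimes\lambda_t$ lie in $\mathcal L$. Pairs that index a basis of $\mathcal L$ at $\epsilon=0$ still index a basis for small $\epsilon$. By adjusting their coefficients, we obtain $b'$ such that $(a',b')$ satisfies (1) with the same tables, and $b'\to b$ as $\epsilon\to0$. For small $\epsilon$, both $a'$ and $b'$ are positive. Summing (1) shows that $b'$ has total mass one.

Let $p'$ and $\psi'$ refer to $(a',b')$. Applying $f$ to (1) gives
$$\psi=\psi'+\epsilon\sum_{t:\,u(t)=u(t_0)}p'(h_0,t)\,\langle f,x\otimes\lambda_t\rangle .$$
At $\epsilon=0$, the sum is a nonzero linear form in $b$. For almost every $b$, we therefore have $\psi'\ne\psi$ for all small $\epsilon\neq0$. □

### A.2 Proof of Theorem 2

Fix $h$. For $g\ne h$, put
$$v_g=\lambda_g-\lambda_h,\qquad \tilde v_g=(v_g,\ \phi(g)-\phi(h)).$$
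For $F\ni h$, the number $\dim F$ is the rank of $\{v_g:g\in F\setminus\{h\}\}$. Rank is submodular, so (5) is supermodular and its maximizers are closed under intersection. Thus the core exists.

Let $\dim_\phi F$ be the corresponding rank for the vectors $\tilde v_g$. Then $\dim_\phi F\ge\dim F$, with equality exactly when $\phi$ is an affine function of $\lambda$ on $F$. Since each $\lambda_g$ sums to one, this is the same as being linear on $F$.

In an experimental design, the relations (4) for the type of $h$ are precisely the relations
$$x\otimes\lambda_h=\sum_g\xi_g\,a_g\otimes\lambda_g.$$
Summing over records gives $x=\sum_g\xi_ga_g$. Hence they correspond to the solutions of
$$\sum_{g\ne h}\xi_g\,a_g\otimes v_g=0 .$$
The vector that such a relation contributes to $\mathcal N(a)$ is $-\sum_{g\neq h}\xi_g(\phi(g)-\phi(h))a_g$. It vanishes exactly when $\sum_{g\ne h}\xi_ga_g\otimes\tilde v_g=0$. Therefore $\mathcal N(a)=0$ if and only if, for every $h$, the families $(a_g\otimes v_g)_{g\ne h}$ and $(a_g\otimes\tilde v_g)_{g\ne h}$ have the same rank.

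Apply Fact 1 to the subspaces $\mathbb R^q\otimes v_g$ and $\mathbb R^q\otimes\tilde v_g$. Almost everywhere, the two ranks are
$$|\mathcal H|-\max_{F\ni h}\{|F|-q\dim F\}\qquad\text{and}\qquad|\mathcal H|-\max_{F\ni h}\{|F|-q\dim_\phi F\}.$$
They agree exactly when $\phi$ is linear on some maximizer of (5). Every maximizer contains the core, so this is equivalent to linearity on the core. Theorem 1(b) gives the first assertion.

Let $H=U$. If (6) holds, every core is a singleton and every query is generically identifiable. If (6) fails, some core $F$ has $|F|>q\dim F+1\ge\dim F+1$. Its vectors $\lambda_u$ are linearly dependent, so the indicator of some type is not linear on it. □

### A.3 Proof of Theorem 3

We may assume that any $q$ or fewer of the vectors $a_g$ are linearly independent. Put $L_c=\operatorname{span}\{a_g:g\in A_c\}$, and let $e_c$ be the point mass at $c$. Then $\mathcal L(a)=\bigoplus_cL_c\otimes e_c$. Since $L_c=\mathbb R^q$ when $|A_c|>q$,
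$$J_{u(h)}(a)=\bigcap_{c\in\mathcal C_h}L_c,$$
where an empty intersection is $\mathbb R^q$.

The relations (4) split according to the record. Hence $\mathcal N(a)=0$ if and only if, for all $c$, all $h\in A_c$ and all $\xi\in\mathbb R^{A_c}$,
$$\sum_{g\in A_c}\xi_ga_g\in J_{u(h)}(a)\quad\Longrightarrow\quad\sum_{g\in A_c}\xi_g\{\phi(g,c)-\phi(h,c)\}a_g=0. \tag{A.1}$$

Suppose that $|A_c|>q$. If $\phi(\cdot,c)$ is constant, (A.1) holds. Conversely, take $g\ne h$ in $A_c$ and choose $q+1$ states of $A_c$ that include both. Their vectors satisfy a linear relation $\xi$ with no zero coefficient. The conclusion of (A.1) is then a relation among the $q$ independent vectors other than $a_h$, so $\phi(g,c)=\phi(h,c)$. Thus, for these records, (A.1) is equivalent to Condition 3.

Now fix $h$ with $\mathcal C_h\neq\emptyset$. For $c\in\mathcal C_h$, put
$$A'_c=\{g\in A_c:\phi(g,c)=\phi(h,c)\},\qquad L'_c=\operatorname{span}\{a_g:g\in A'_c\}.$$
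The vectors indexed by $A_c$ are independent, so (A.1) says that $J_{u(h)}(a)\subseteq L'_c$. This holds for all $c\in\mathcal C_h$ exactly when
$$\dim\bigcap_{c\in\mathcal C_h}L_c=\dim\bigcap_{c\in\mathcal C_h}L'_c .$$

By Fact 2, the left side is the maximum of (7), and the right side is the same maximum with $A'_c$ in place of $A_c$. The replacement cannot increase the value of a partition. It preserves the value exactly when $A_B\subseteq A'_c$ for all parts $B$ and all $c\in B$. The two maxima therefore agree exactly when Condition 4 holds at $h$. Theorem 1(b) completes the proof. □

### A.4 Proofs of Corollaries 1 and 2

The following lemma is an instance of the usual argument with standard monomials.

**Lemma 1.** *In the trial with $K$ arms and $m$ outcome levels, let $F$ be a nonempty set of types. There are integers $0\le d_x\le m-1$ with $\sum_x d_x=\dim F$ and $|F|\le\prod_x(1+d_x)$.*

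*Proof.* Label the outcomes $0,\dots,m-1$. Take the indicators $\mathbb 1\{u_x=y\}$, $y\neq0$, as variables. Order the monomials by degree and then lexicographically. Call a monomial *standard* if, as a function on $F$, it is not a linear combination of earlier monomials.

The standard monomials form a basis of the functions on $F$, so there are $|F|$ of them. Exactly $\dim F$ variables are standard. Let $d_x$ of these belong to arm $x$.

The order is compatible with multiplication, so every divisor of a standard monomial is standard. A product of two variables from the same arm equals zero or one of those variables, and so is not standard. Each standard monomial thus contains at most one variable from each arm, and that variable is standard. □

**Proof of Corollary 1.** Consider first the randomized trial. By Lemma 1 and the inequality of arithmetic and geometric means, a set $F$ of states with $\dim F=d$ satisfies
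$$|F|-qd\le r(1+d/K)^K-qd,\qquad 0\le d\le K(m-1).$$
The right side is convex in $d$. At $d=0$ it equals $r$, which the states of one type attain. At $d=K(m-1)$ it equals $rm^K-qK(m-1)$, which $\mathcal H$ attains.

If the second value is at most $r$, every core lies within one type, and $\phi$ is constant on it. Otherwise, $\mathcal H$ is the only maximizer, and $\phi$ must be linear on all types. Theorem 2 gives the claim.

In the observational design, $|A_c|=rm^{K-1}$, which is at most the stated threshold. If $q<rm^{K-1}$, Condition 3 requires $\phi$ to be a function of the record.

If $q\ge rm^{K-1}$, each $\mathcal C_h$ consists of $K$ records, and $|A_B|=rm^{K-|B|}$. Among partitions with $j$ parts, convexity shows that (7) is largest when $j-1$ of the parts are singletons. Its value is then
$$v(j)=rm^{j-1}+(j-1)(rm^{K-1}-q).$$
This is convex in $j$, with $v(1)=r$ and $v(K)=rKm^{K-1}-(K-1)q$.

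If $v(K)\le r$, the partition with one part is maximal. Its set $A_B$ consists of the states of the type of $h$, so Condition 4 holds for every query. If $v(K)>r$, only the partition into singletons is maximal. Condition 4 then requires $\phi$ to be a function of the record. □

**Proof of Corollary 2.** Once the two potential paths agree at some variable, they agree at all later variables. They therefore differ, modulo two, by one of the vectors $\delta_j=(1,\dots,1,0,\dots,0)$ with $j$ ones, $0\le j\le L$.

Regard records as vertices and types as the edges joining $(0,s)$ to $(1,s+\delta_j)$. The vectors $(1,\delta_j)$ form a basis modulo two. The graph is therefore the hypercube of dimension $d=L+1$, which is bipartite, $d$-regular and $d$-edge-connected.

*Randomized treatment.* Up to scaling of coordinates, $\lambda_u$ is the incidence vector of the edge $u$. If the nontrivial components of an edge set $F$ have $v_1,\dots,v_k$ vertices, then
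$$\dim F+1=\sum_i(v_i-1).$$

Suppose that $q\ge(d+1)/2$. A component with $v\ge2$ vertices has at most $\min(v^2/4,\,dv/2)$ edges. Using the first bound for $v\le2d$ and the second for $v\ge2d$, this number is at most $1+(d+1)(v-2)/2$. Hence
$$|F|\le k+q\sum_i(v_i-2)=k+q(\dim F+1-k)\le1+q\dim F,$$
which is (6).

Otherwise, $q\le d/2$. Suppose that $F$ splits the vertex set into $k\ge2$ components, now counting isolated vertices. It omits at least $dk/2\ge qk$ edges, while its dimension is only $k-1$ below that of $\mathcal U$. A connected spanning proper subset omits an edge and loses no dimension. Thus $\mathcal U$ is the only maximizer of (5).

It remains to check that the indicator defining PNS is not linear on $\mathcal U$. For a path $s$ with complement $\bar s$,
$$\lambda_{(s,\bar s)}+\lambda_{(\bar s,s)}=\lambda_{(s,s)}+\lambda_{(\bar s,\bar s)}.$$
The indicator sums to one on the left and to zero on the right.

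*Observational design.* Each record is compatible with $d$ types, and the two records of a type have no other type in common. If $q\ge d$, the two possible partitions have values $1$ and $2d-q$. By Theorem 3, every query is generically identifiable when $q\ge2d-1$.

For smaller $q$, Condition 3 or Condition 4 requires $\phi$ to be a function of the record. The indicator defining PNS is not such a function, since it varies among the types at any record $(0,s)$ with $s_L=0$. □

### A.5 Proof of Theorem 4

(a) Put $M_u=a_ub_u^\top$. The $N$-tuples of rank-one $q\times q'$ matrices form a manifold of dimension $N(q+q'-1)$, in which the positive tuples are open. The observed distribution is
$$\Phi(M)=\sum_uM_u\otimes\lambda_u,$$
and it lies in a space of dimension $qq'D$.

Near almost every $M$, the map $\Phi$ has constant rank. Under the stated inequality, its fiber through $M$ is locally a manifold of positive dimension, with tangent space $\ker d\Phi_M$.

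For invertible $G$ and $G'$, the transformation $M_u\mapsto GM_uG'$ carries fibers to fibers. If $\dot M$ is a nonzero tangent vector to a fiber, then $\mathbf 1^\top G\dot M_uG'\mathbf 1\ne0$ for some $u$ and almost all $(G,G')$. The Fubini argument of Step 3 in A.1 shows that, for almost every $M$, some tangent vector to the fiber changes some $p(u)=\mathbf 1^\top M_u\mathbf 1$.

This property is invariant under a common rescaling of $M$, and total mass is constant on fibers. It therefore holds almost everywhere on the normalized parameter space.

(b) *Step 1: local identification from $q'-1$ values of $W$.* Consider the polynomial map
$$(a,b)\mapsto\sum_ua_u\otimes\lambda_u\otimes b_u,\qquad \mathbf 1^\top a_u=1,\quad b_u\in\mathbb R^{q'-1}.$$
Let $I_1,\dots,I_q$ be the classes in Condition 5. For $u\in I_z$, take $a_u$ to be the $z$-th coordinate vector. A vector $(\dot a,\dot b)$ in the kernel of the differential satisfies, for each $z$,
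$$\sum_u\dot a_u(z)\,\lambda_u\otimes b_u+\sum_{u\in I_z}\lambda_u\otimes\dot b_u=0. \tag{A.2}$$

Let $\bar\lambda_u$ be the class of $\lambda_u$ modulo $\operatorname{span}\{\lambda_v:v\in I_z\}$. Condition 5 says that
$$|S|\le(q'-1)\operatorname{rank}\{\bar\lambda_u:u\in S\}\qquad\text{for all }S\subseteq\mathcal U\setminus I_z.$$
By Fact 1, the vectors $\bar\lambda_u\otimes b_u$, $u\notin I_z$, are independent for almost every $b$. Choose $b$ for which this holds for all $z$.

Equation (A.2) now gives $\dot a_u(z)=0$ whenever $u\notin I_z$. Since $\mathbf 1^\top\dot a_u=0$, we obtain $\dot a=0$. The vectors $\lambda_u$ in each class are independent, so (A.2) also gives $\dot b=0$.

The differential is thus injective at one point, and hence almost everywhere. By the theorem on the dimension of fibers, applied over $\mathbb C$, the entire fiber through almost every real parameter is finite.

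Injectivity of the differential has two further consequences. First, the $N$ vectors $a_u\otimes\lambda_u$ are independent, as is seen by taking $\dot a=0$. Second, $J_u(a)=\mathbb Ra_u$. Indeed, if a nonzero $x\in J_u(a)$ had $\mathbf 1^\top x=0$, the variation $\dot a_u=x$ could be cancelled by a suitable $\dot b$.

*Step 2: the last value of $W$ removes the other solutions.* For almost every parameter, the first $q'-1$ tables leave finitely many candidates $a'$. If $\mathcal L(a)\not\subseteq\mathcal L(a')$, the last table lies outside $\mathcal L(a')$ for almost every choice of its coefficients $(b_u(q'))_u$. All such candidates are therefore excluded.

For a remaining candidate, $\dim\mathcal L(a)=N\ge\dim\mathcal L(a')$ forces $\mathcal L(a')=\mathcal L(a)$. Hence $a'_u\in J_u(a)=\mathbb Ra_u$, and normalization gives $a'=a$. Independence of the vectors $a_u\otimes\lambda_u$ then gives $b'=b$. □

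### A.6 Proof of Corollary 3

Here $\mathcal U=\{0,1\}^K$, $N=2^K$ and $D=K+1$, and $\dim$ is ordinary affine dimension in the cube. We build the classes from a covering code. Catalisano et al. (2002) used codes in a related way for secant varieties.

Fix $1\le s\le K$. Take a code of size $c_s$ as in Fact 3. Call $v\in\mathcal U$ a *center* if its first $s-1$ coordinates form a codeword. There are $c_s2^{K-s+1}$ centers.

Every type is obtained from a center by flipping exactly one of the first $s$ coordinates. For a type that is not a center, this is the covering property. For a center, use coordinate $s$. Assign each type to one such center, and let the types assigned to a center form a class.

After reflecting coordinates, a class $I$ consists of $i\le s$ distinct coordinate vectors. It is therefore affinely independent, and its affine hull contains no other vertex of the cube. If $F\supsetneq I$ and $d=\dim F$, then $d\ge i$. Lemma 1 gives $|F|\le2^d$, so
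$$\frac{|F|-|I|}{\dim F-\dim I}\le\frac{2^d-i}{d+1-i}\le\frac{2^K-i}{K+1-i}\le\frac{2^K-s}{K+1-s}.$$
For the second inequality, increasing $d$ by one at least doubles the numerator and at most doubles the denominator. The third uses $2^K\ge K+1$. The argument also covers empty classes. Thus Condition 5 holds whenever
$$q\ge c_s2^{K-s+1}\qquad\text{and}\qquad q'-1\ge\frac{2^K-s}{K+1-s}. \tag{A.3}$$

(a) If $s$ is a power of two, then $c_s2^{K-s+1}=2^K/s=q$, and (A.3) gives the upper bound. The necessary inequality $N(q+q'-1)\le qq'D$ becomes $q'(K+1-s)\ge2^K-s$, which is the lower bound.

(b) Suppose that $N/q+N/q'\le(1-\eta)K$, and put $s=\lceil N/q+\eta K/2\rceil$. For large $K$, we have $\eta K/2\le s\le K$. Since $N/q$ and $N/q'$ are at most $K$,
$$s\ge(1+\eta/2)\,N/q,\qquad K+1-s\ge(1+\eta/2)\,N/q'.$$
Fact 3 gives $c_s2^{K-s+1}=(1+o(1))N/s\le q$ for large $K$. Moreover, $q'\ge N/K\to\infty$, so
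$$\frac{N}{K+1-s}\le\frac{q'}{1+\eta/2}\le q'-1 .$$
Hence (A.3) holds.

Conversely, the inequality $N(q+q'-1)\le qq'D$ can be written as
$$(1-1/q)(1-1/q')\ge1-D/N.$$
It implies $1/q+1/q'\le-\log(1-D/N)=(1+o(1))K/2^K$. It therefore fails for large $K$ when $1/q+1/q'\ge(1+\eta)K/2^K$, and Theorem 4(a) applies. □

## B ESTIMATION

Suppose that $n$ independent subjects are observed. Let $\Pi_u$ be the orthogonal projector onto $J_u$, and regard $f$ as a $q\times|\mathcal C|$ matrix. Equation (3) reads
$$\Pi_{u(t)}\,f\lambda_t=\phi(t)\,\Pi_{u(t)}\mathbf 1\qquad\text{for all }t. \tag{B.1}$$
This leads to an estimator that does not use the number of latent states.

**Algorithm 1** Estimation of a query.

**Input:** The empirical distribution $\hat p(z,c,w)$, the design and $\phi$.
**Output:** An estimate $\hat\psi$.

1. Form the matrix whose columns are the restrictions of the empirical tables to the blocks. Let $\hat\Pi$ project onto its left singular vectors with singular values above $n^{-1/4}$.
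2. For each $u$, stack the maps $x\mapsto(I-\hat\Pi)(x\otimes\lambda_t)$ over the profiles of type $u$. Let $\hat\Pi_u$ project onto the right singular vectors with singular values at most $n^{-1/4}$.
3. Solve (B.1) with $\hat\Pi_u$ in place of $\Pi_u$, using the pseudoinverse after discarding singular values at most $n^{-1/4}$. Call the solution $\hat f$.
4. Return $\hat\psi=\sum_{z,c}\hat f(z,c)\,\hat p(z,c)$.

**Proposition 1.** *Fix a distribution that satisfies Conditions 1 and 2 and has a bridge. Then $\sqrt n(\hat\psi-\psi)$ converges in distribution to a centered normal law, which may be degenerate.*

*Proof.* Near a matrix of rank $k$, the projectors onto the leading $k$ singular vectors and the pseudoinverse truncated at rank $k$ are smooth functions of the matrix.

The matrix in Step 1 is within $O_p(n^{-1/2})$ of its population value. The threshold therefore selects the population rank with probability tending to one, and $\hat\Pi$ has error $O_p(n^{-1/2})$. The same reasoning applies in turn to Steps 2 and 3.

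With probability tending to one, $\hat\psi$ thus equals a fixed function of $\hat p$ that is smooth near $p$. At $p$, Step 3 returns a bridge, so this function equals $\psi$ by Theorem 1(a). The multinomial central limit theorem and the delta method give the result. □
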